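# Asymptotic Optimality of Kernel Decision Rules: A Bias-Variance Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the kernel optimizer prediction method of Bertsimas and Koduri (2022) is asymptotically optimal. The proof takes a tangent to the empirical cost at the mean of the learned rule and bounds the variance of a sample average. It needs no stability estimate, concentration inequality, or auxiliary optimization problem. Under weaker assumptions than the original ones, the conditional cost converges to the optimum in mean, and hence in probability, over the sample and the new observation. We show separately that convergence at almost every fixed observation can fail.

*Key words:* data-driven optimization, reproducing kernel Hilbert space, asymptotic optimality, convexity

## 1. Introduction

A decision maker who observes auxiliary data $x$ before an uncertain parameter $y$ is revealed would like to solve

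$$\min_{z\in\mathbb R^d}\ \mathbb E[c(z;y)\,|\,x]. \tag{1}$$

For example, a newsvendor sees the weather $x$, orders $z$ copies, and then faces demand $y$. The cost $c$ is known, but the distribution is available only through a sample $S=\{(x^i,y^i)\}_{i=1}^n$.

The optimizer prediction method of Bertsimas and Koduri (2022) chooses a reproducing kernel Hilbert space $\mathcal H$ and a weight $\lambda>0$, computes

$$z_S=\operatorname*{arg\,min}_{u\in\mathcal H^d}\ \frac1n\sum_{i=1}^n c(u(x^i);y^i)+\lambda\|u\|^2, \tag{2}$$

and prescribes $z_S(x)$. Their main theorem (Proposition 5 in the manuscript version, whose numbering we use) says that for convex Lipschitz costs, the conditional cost of this decision converges in probability to the value of (1). We reprove it here.

### 1.1. Our Approach

The difficulty is that $z_S$ depends on the data on which its cost is measured. We therefore compare it with a deterministic rule, its own mean $m=\mathbb E[z_S]$.

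By convexity, the empirical cost of $z_S$ is at least that of $m$ plus $\langle s,z_S-m\rangle$, where $s$ is an average of $n$ independent subgradients. The vector $s$ need not be small. However, $z_S-m$ has mean zero, so only the fluctuation of $s$, of order $1/\sqrt n$, contributes in expectation. The penalty in (2), meanwhile, charges $\lambda$ times the variance of $z_S$. Thus a rule with standard deviation $\sigma$ gains at most order $\sigma/\sqrt n$ by adapting to the sample, and pays $\lambda\sigma^2$. This one comparison shows both that $z_S$ is close to $m$ and that $m$ is nearly optimal.

Section 2 discusses earlier proofs, and Section 3 fixes notation. Section 4 contains the whole proof. Section 5 gives two extensions, Section 6 treats convergence at a fixed observation, and Section 7 concludes.

## 2. Literature Review

One body of work compares (2) with the same problem on a perturbed sample. Bousquet and Elisseeff (2002) bound the effect of one observation on the minimizer and then apply McDiarmid's inequality. Audiffren and Kadri (2013) extend this to vector-valued rules, and Bertsimas and Koduri (2022) follow the same route. Zhang (2003) and Shalev-Shwartz et al. (2010) avoid McDiarmid's inequality by working in expectation.

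This last argument, as presented by Shalev-Shwartz and Ben-David (2014, Chapter 13), is the simplest earlier route to the theorem that we know. It rests on three preliminary results: quadratic growth of a strongly convex objective around its minimizer, a bound on the distance between minimizers for neighboring samples, and an exchange identity that converts this bound into a generalization bound.

A second body of work, the closest to ours, compares (2) with its population version. It linearizes the cost at the regularized population minimizer and bounds an average of independent subgradients (Christmann and Steinwart 2007; Steinwart and Christmann 2008, Chapters 5 and 6). Milz (2022) gives a mean-square version for differentiable costs. For nondifferentiable costs, such as the newsvendor's, the subgradients must be chosen so that their expectation exactly cancels the gradient of the penalty. That choice comes from a general representer theorem, which is proved by interchanging subdifferentiation and integration (De Vito et al. 2004). Areces et al. (2026, Lemma A.1) also rely on such a choice.

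### 2.1. Contributions

We borrow the tangent inequality and the variance bound from the second body of work, and our final approximation step is standard. What we have not seen before is the use of $\mathbb E[z_S]$ as the point of tangency. At that point arbitrary subgradients work, because their expectation drops out.

As a result, the proof involves neither a perturbed sample nor a population minimizer, and it needs none of the preliminary results that come with them. It uses the optimality of $z_S$ only by comparing its objective value with that of a fixed rule. It also removes a boundedness assumption and a logarithm from the theorem.

Our finite sample error term is of order $1/(\lambda\sqrt n)$, whereas stability in expectation gives the sharper $1/(\lambda n)$. This costs nothing in the theorem, whose assumptions already force $\lambda\sqrt n\to\infty$.

## 3. Overview of the Setting

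The observations $(x^i,y^i)$ and the new pair $(x,y)$ are independent and identically distributed in $\mathcal X\times\mathcal Y\subseteq\mathbb R^{d_x}\times\mathbb R^{d_y}$, and $c$ is measurable. We write $|\cdot|$ for the Euclidean norm.

Let $K$ be a continuous positive definite kernel on $\mathcal X$, and let $\mathcal H$ be its reproducing kernel Hilbert space, which is separable. The product $\mathcal H^d$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. If $K(x,x)\le\kappa^2$, the reproducing property gives, for $a\in\mathbb R^d$ and $u\in\mathcal H^d$,

$$\langle aK(x,\cdot),u\rangle=a^Tu(x),\qquad \|aK(x,\cdot)\|\le\kappa|a|,\qquad |u(x)|\le\kappa\|u\|. \tag{3}$$

A *universal* kernel on a compact set is a continuous kernel for which $\mathcal H$ is uniformly dense in the continuous functions.

Two routine measurability facts are implicit below. First, $z_S$ is a measurable function of $S$, as the theorem presupposes. Second, if $c(\cdot;y)$ is finite and convex and $m$ is continuous, then a subgradient of $c(\cdot;y)$ at $m(x)$ can be chosen measurably in $(x,y)$ (Rockafellar and Wets 1998, Theorem 14.56 and Corollary 14.6). For $d=1$, the right derivative will do. Section 5.1 shows how to avoid the second fact altogether.

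## 4. Optimizer Prediction Method

We measure the expected and empirical costs of a rule relative to the zero decision:

$$R(u)=\mathbb E_{x,y}[c(u(x);y)-c(0;y)],\qquad R_S(u)=\frac1n\sum_{i=1}^n\big[c(u(x^i);y^i)-c(0;y^i)\big].$$

For Lipschitz costs and bounded rules these quantities are finite, and $z_S$ minimizes $R_S(u)+\lambda\|u\|^2$. We first bound the expected cost of $z_S$ and then let $n$ grow.

**PROPOSITION 1 (Finite sample error bound).** *Suppose that:*

1. *For every $y\in\mathcal Y$, $c(\cdot;y)$ is convex and $L$-Lipschitz.*
2. *For every $x\in\mathcal X$, $K(x,x)\le\kappa^2$.*

*Then, for every $g\in\mathcal H^d$,*

$$\mathbb E[R(z_S)]\le R(g)+\lambda\|g\|^2+\frac{2L^2\kappa^2}{\lambda\sqrt n}.$$

*Proof of Proposition 1.* Put $G=L\kappa$. By (3), $R$ and $R_S$ are $G$-Lipschitz. Comparing $z_S$ with the zero rule gives $\lambda\|z_S\|^2\le G\|z_S\|$, so $z_S$ is bounded and we may define

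$$m=\mathbb E[z_S]\in\mathcal H^d,\qquad \sigma^2=\mathbb E\|z_S-m\|^2=\mathbb E\|z_S\|^2-\|m\|^2.$$

Let $a(x,y)$ be a subgradient of $c(\cdot;y)$ at $m(x)$, and let $s=\frac1n\sum_i a(x^i,y^i)K(x^i,\cdot)$. By convexity and (3),

$$R_S(z_S)\ge R_S(m)+\langle s,z_S-m\rangle.$$

The vector $s$ is an average of $n$ independent vectors of norm at most $G$, so $\mathbb E\|s-\mathbb Es\|^2\le G^2/n$. Since $z_S-m$ has mean zero, the Cauchy–Schwarz inequality gives

$$\mathbb E[R_S(z_S)]\ \ge\ R(m)+\mathbb E\langle s-\mathbb Es,\,z_S-m\rangle\ \ge\ R(m)-\frac{G\sigma}{\sqrt n}. \tag{4}$$

Adding the penalty and using the optimality of $z_S$, we obtain for every fixed $g$

$$R(m)+\lambda\|m\|^2+\lambda\sigma^2-\frac{G\sigma}{\sqrt n}\ \le\ \mathbb E\big[R_S(z_S)+\lambda\|z_S\|^2\big]\ \le\ R(g)+\lambda\|g\|^2. \tag{5}$$

Taking $g=m$ shows that $\sigma\le G/(\lambda\sqrt n)$. For general $g$, the Lipschitz property and (5) give

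$$\mathbb E[R(z_S)]\le R(m)+G\sigma\le R(g)+\lambda\|g\|^2+2G\sigma,$$

and the bound on $\sigma$ finishes the proof. □

We now state the main theorem. With the sample held fixed, define the regret at $x$ by

$$\rho_S(x)=\mathbb E_y[c(z_S(x);y)\,|\,x]-\min_{z\in\mathbb R^d}\mathbb E_y[c(z;y)\,|\,x]\ \ge 0.$$

Like any conditional expectation, it is determined up to a subset of $\mathcal X$ of measure zero.

**PROPOSITION 2 (Asymptotic optimality).** *In addition to the conditions of Proposition 1, suppose that:*

1. *The set $\mathcal X$ is compact.*
2. *Some continuous rule $z^*$ solves (1) at every $x$.*
3. *The kernel $K$ is universal.*
4. *As $n\to\infty$, $\lambda\to0$ and $\lambda^2n\to\infty$.*

*Then $\mathbb E_{S,x}[\rho_S(x)]\to0$. In particular,*

$$\mathbb E_y[c(z_S(x);y)\,|\,x]\ \to\ \min_{z\in\mathbb R^d}\mathbb E_y[c(z;y)\,|\,x]$$

*in probability over $(S,x)$, and the excess expected cost $\mathbb E_x[\rho_S(x)]$ tends to zero in probability over $S$.*

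*Proof of Proposition 2.* Given $\epsilon>0$, universality provides $g\in\mathcal H^d$ with $\sup_x|g(x)-z^*(x)|\le\epsilon$, and hence $R(g)\le R(z^*)+L\epsilon$. By Proposition 1,

$$0\le\mathbb E_{S,x}[\rho_S(x)]=\mathbb E[R(z_S)]-R(z^*)\le L\epsilon+\lambda\|g\|^2+\frac{2L^2\kappa^2}{\lambda\sqrt n}.$$

Let $n\to\infty$ and then $\epsilon\to0$. Markov's inequality gives both statements in probability. □

Bertsimas and Koduri (2022) also assume a uniform bound $c(0;y)\le C_0$, and they require $\lambda^2n/\log(1/\lambda)\to\infty$ in place of $\lambda^2n\to\infty$. Proposition 2 therefore covers every instance of their theorem.

## 5. Extensions

Convexity and independence enter the proof of Proposition 1 only through (4). This allows two variations.

### 5.1. A Version without Subgradients

Inequality (4) also follows from the projection device of Hájek (1968). Let $v_i=\mathbb E[z_S-m\,|\,x^i,y^i]$. These vectors are independent and centered, hence orthogonal in mean square, and $\mathbb E\langle z_S-m,v_i\rangle=\mathbb E\|v_i\|^2$. Bessel's inequality gives $\sum_i\mathbb E\|v_i\|^2\le\sigma^2$, so $\frac1n\sum_i\mathbb E\|v_i\|\le\sigma/\sqrt n$. By Jensen's inequality,

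$$\mathbb E\big[c(z_S(x^i);y^i)-c(m(x^i);y^i)\,\big|\,x^i,y^i\big]\ \ge\ c(m(x^i)+v_i(x^i);y^i)-c(m(x^i);y^i)\ \ge\ -G\|v_i\|.$$

Taking expectations and averaging over $i$ gives (4).

### 5.2. Pairwise Independent Data

The bound $\mathbb E\|s-\mathbb Es\|^2\le G^2/n$ requires only that cross terms vanish. Propositions 1 and 2 therefore hold when the observations are identically distributed and merely pairwise independent, with the new pair independent of $S$. The exchange identity behind the stability proof is not available in this setting. Steinwart et al. (2009) treat dependent data through the population minimizer.

## 6. Convergence at a Fixed Observation

Bertsimas and Koduri (2022) state their convergence in probability outside a null subset of $\mathcal X$, without specifying which variables the probability is over. Proposition 2 proves it for the conditional costs as random variables. One could instead read the statement as fixing $x$ outside a single null set and taking probability over $S$ alone. That version is false.

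**PROPOSITION 3 (Failure at fixed observations for optimizer prediction).** *There is an instance with $c(z;y)=|z-y|$, $|y|\le1$, and $\lambda=n^{-1/3}$ that satisfies the conditions of Proposition 2 and has the following property. For every $x^0$ in a set of probability $1/5$,*

$$\limsup_{n\to\infty}\ \mathbb P_S\big(\rho_S(x^0)\ge1/8\big)\ge1/3.$$

This instance also satisfies the stronger original assumptions. The proof, in Section EC.1 of the companion below, adapts the classical typewriter sequence: the error occupies shrinking sets that sweep repeatedly across the space.

The other asymptotic result of Bertsimas and Koduri (2022, Proposition 3) concerns objective prediction. That method fits $c(z;y^i)$ to $x^i$ by least squares for each $z\in\mathcal Z$, using the kernel $(x^Tx'+\alpha)^k$ with $\alpha>1$ and a bound $\eta(k)$ on the squared norm. It then minimizes the fitted value at $x^0$ over $z$. The result asserts that the regret at every $x^0$ vanishes in probability as $n\to\infty$ and then $k\to\infty$, for any strictly increasing $\eta$. We do not reprove it, because it fails in that generality.

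**PROPOSITION 4 (Failure at a fixed observation for objective prediction).** *Let $x$ have density $6(1-x)^5$ on $[0,1]$, and let $y=x^{3/2}$, $\mathcal Z=[0,2]$, and $c(z;y)=(z-y)^2$. There is a strictly increasing $\eta$ such that, for infinitely many $k$, the regret of objective prediction at $x^0=1$ tends to $1$ almost surely as $n\to\infty$.*

Here the cost is bounded, the conditional cost is continuously differentiable, the sets are compact, and $x$ has full support, so all the assumptions of that result hold. The proof, in Section EC.2, uses the classical divergence of Jacobi expansions at an endpoint.

## 7. Conclusion

We proved asymptotic optimality of optimizer prediction by linearizing the empirical cost at the mean of the learned rule. The resulting inequality (5) bounds the variance of the rule when $g$ is that mean, and bounds the cost of the mean when $g$ approximates the optimal rule. We also showed that the resulting convergence cannot be strengthened, under the same assumptions, to convergence at almost every fixed observation.

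## Electronic Companion

This companion verifies the counterexamples of Section 6. The proof of the main theorem does not use it.

### EC.1. Proof of Proposition 3

*The distribution.* Let $\mathcal C\subset[2,3]$ be a Cantor set, identified with the sign sequences $(\omega_1,\omega_2,\dots)$, and let $\nu$ be its fair-coin measure. Put $p_\ell=(3/4)^\ell$ for $\ell\ge0$ and $\mathcal A=\{0\}\cup\{\pm p_\ell:\ell\ge0\}$. Give $\mathcal X=\mathcal C\cup\mathcal A$ the distribution

$$\frac15\Big(\nu+\sum_{\ell\ge0}\frac{p_\ell}{2}(\delta_{p_\ell}+\delta_{-p_\ell})\Big).$$

Let $y=z^*(x)$, where $z^*(x)=x$ on $\mathcal A$ and $z^*(x)=0$ on $\mathcal C$. Then $z^*$ is continuous and uniquely optimal, and $\rho_S=|z_S|$ on $\mathcal C$.

*The kernel.* Fixing $\omega_1,\dots,\omega_\ell$ divides $\mathcal C$ into cells $I_{\ell,1},\dots,I_{\ell,2^\ell}$. Define

$$h_{\ell,j}=\omega_{\ell+1}\mathbf 1_{I_{\ell,j}},\qquad e_\ell=z^*\mathbf 1_{\{\pm p_\ell\}},\qquad \theta_{\ell,j}=1-j2^{-\ell-1}.$$

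Form a list $\phi_1,\phi_2,\dots$ that starts with $\mathbf 1_{\mathcal C},\mathbf 1_{\mathcal A}$ and continues, for $\ell=0,1,\dots$, with the block

$$e_\ell+\theta_{\ell,1}h_{\ell,1},\ \ \dots,\ \ e_\ell+\theta_{\ell,2^\ell}h_{\ell,2^\ell},\ \ \mathbf 1_{\{p_\ell\}},\ \ \mathbf 1_{\{-p_\ell\}}.$$

These functions are continuous and bounded by $1$. Let $K(x,x')=\sum_k2^{-k^2}\phi_k(x)\phi_k(x')$, so that we may take $\kappa=1$. The space $\mathcal H$ consists of the sums $\sum_k\beta_k\phi_k$ with $\sum_k2^{k^2}\beta_k^2<\infty$, and the squared norm is the minimum of this last sum over representations (Steinwart and Christmann 2008, Theorem 4.21). The $\phi_k$ span the locally constant functions on $\mathcal X$, so $K$ is universal.

*Approximation by the first $k$ functions.* Write $D(u)=5\,\mathbb E_{x,y}|u(x)-y|$. Fix an index $k$ with $\phi_k=e_\ell+\theta_{\ell,j}h_{\ell,j}$, and note that $k\ge2^\ell$. Any combination $u$ of $\phi_1,\dots,\phi_k$ has the form

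$$u=v+\sum_{i=1}^jb_i(e_\ell+\theta_{\ell,i}h_{\ell,i}),$$

where $v$ is constant on each $I_{\ell,i}$ and on $\mathcal A\cap[-p_\ell,p_\ell]$. Put $b_0=1-\sum_{i=1}^jb_i$. Using $|r+t|+|r-t|\ge2|t|$, $p_\ell^2\ge2^{-\ell}$, and $\theta_{\ell,0}=1$, we get

$$D(u)\ge\sum_{t>\ell}p_t^2+2^{-\ell}\sum_{i=0}^j\theta_{\ell,i}|b_i|.$$

The rule $g=e_0+\dots+e_{\ell-1}+\phi_k$ has $D(g)=\sum_{t>\ell}p_t^2+2^{-\ell}\theta_{\ell,j}$. Since $\sum_{i=0}^jb_i=1$,

$$D(u)-D(g)\ \ge\ 2^{-\ell}\sum_{i=0}^{j-1}(\theta_{\ell,i}-\theta_{\ell,j})|b_i|\ \ge\ \frac{|1-b_j|}{2k^2}. \tag{EC.1}$$

*The learned rule.* Take $n=2^{3(k^2+k)}$, so that $\lambda=2^{-k^2-k}$ and $\lambda\sqrt n\ge2^k$. The rule $g$ combines $\phi_1,\dots,\phi_k$ with coefficients bounded by $1$, so $\lambda\|g\|^2\le k2^{-k}$. Proposition 1 gives

$$\mathbb E[D(z_S)]-D(g)\le5(k+2)2^{-k}.$$

Comparison with the zero rule gives $\lambda\|z_S\|^2\le1$. Let $u$ be the sum of the first $k$ terms in the minimum-norm representation of $z_S$. By Cauchy–Schwarz,

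$$\sup_x|z_S(x)-u(x)|\le\Big(\lambda^{-1}\sum_{i>k}2^{-i^2}\Big)^{1/2}\le2^{-k/2}.$$

Hence (EC.1) yields $\mathbb E|1-b_j|\le10k^2\big((k+2)2^{-k}+2^{-k/2}\big)$, which tends to zero as $k\to\infty$.

For large $k$, then, $b_j\ge1/2$ with probability at least $2/3$. On the two halves of $I_{\ell,j}$ determined by $\omega_{\ell+1}$, the function $u$ takes the values $v\pm\theta_{\ell,j}b_j$. When $b_j\ge1/2$, one of these has absolute value at least $1/4$. So for every large $\ell$ and every $j$, we can mark one deterministic half of $I_{\ell,j}$ whose points all satisfy $\mathbb P_S(|z_S(x^0)|\ge1/8)\ge1/3$ at the corresponding sample size.

Given $\omega_1,\dots,\omega_\ell$, a point lies in a marked half at level $\ell$ with $\nu$-probability $1/2$. These events are therefore independent across levels, and $\nu$-almost every point is marked infinitely often. Since $\mathcal C$ has probability $1/5$, the result follows. □

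### EC.2. Proof of Proposition 4

Let $P_k$ and $T_k$ be the population least squares polynomials of degree at most $k$ for $y$ and $y^2$. The unconstrained population fit of $c(z;y)$ is $z^2-2zP_k+T_k$. Choose $\eta$ strictly increasing, with $\eta(k)$ greater than the maximum over $z\in[0,2]$ of the squared norm of this fit.

For fixed $k$, the sample least squares fits converge almost surely to $P_k$ and $T_k$ by the law of large numbers. The norm constraint is thus eventually inactive for all $z$, and the decision at $x^0=1$ converges to the point of $[0,2]$ nearest $P_k(1)$. The regret of a decision $z$ there is $(z-1)^2$, so it suffices to show that $P_k(1)$ is unbounded.

The orthogonal polynomials for the weight $(1-x)^5$ are the shifted Jacobi polynomials

$$Q_k(x)=\frac{(1-x)^{-5}}{k!}\,\frac{d^k}{dx^k}\big[x^k(1-x)^{k+5}\big].$$

They satisfy $|Q_k(1)|=\binom{k+5}{5}$ and $\int_0^1Q_k(x)^2(1-x)^5\,dx=1/(2k+6)$ (Szegő 1975, Sections 4.1 and 4.3). Integrating by parts $k$ times gives

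$$\int_0^1x^{3/2}Q_k(x)(1-x)^5\,dx=(-1)^k\binom{3/2}{k}B\big(\tfrac52,k+6\big),$$

where $B$ is the beta function. Both $\big|\binom{3/2}{k}\big|$ and $B(\tfrac52,k+6)$ are of exact order $k^{-5/2}$. Therefore

$$|P_k(1)-P_{k-1}(1)|=(2k+6)\binom{k+5}{5}\left|\binom{3/2}{k}\right|B\big(\tfrac52,k+6\big)$$

is of exact order $k$, and $P_k(1)$ is unbounded. □
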